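\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\def\Tna{T_{\mathrm{na}}}
\def\Tad{T_{\mathrm{ad}}}
\def\St{{\tilde S}}
\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cT{{\mathcal T}}
\def\cA{{\mathcal A}}
\def\E{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Bounds on the Gain from Adaptivity \\ in Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many samples adaptivity can save in identifying $K$ salient variables among $N$, when the observation is an arbitrary symmetric noisy function of them. Aksoylar and Saligrama conjectured that there is no asymptotic gain without a constraint of sum-power type. For inputs from a fixed alphabet of size $q$ and $K\le N^\theta$, $\theta<1$, we show that the largest gain is $\Theta(\min\{K^{(q-1)/2},K\log N\})$. In particular it is $\Theta(\sqrt K)$ for Boolean tests. We also identify the models that gain. For $q\le3$, and for every $q$ when $N$ is large, we give formulas for the adaptive and nonadaptive sample complexity of each model up to powers of $\log K$, and two stages attain the adaptive one. For quantized linear measurements with bounded entries and equal coefficients, the conjecture holds up to logarithmic factors, but not up to a constant.
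\end{abstract}

\section{Introduction}

Sequential measurements are more expensive to organize than a fixed design, so one would like to tell from the observation model whether they are worth using. Aksoylar and Saligrama \cite{AS} asked this question for the general sparse model
\begin{equation}\label{eq:model}
P(Y|X)=W(Y|X_S),\qquad S\subset\{1,\dots,N\},\quad |S|=K,
\end{equation}
in which $S$ must be identified from $T$ samples. They proved a mutual information lower bound for adaptive schemes and evaluated it for group testing, 1-bit compressive sensing (CS) and linear CS. From these examples they conjectured that an asymptotic gain requires a sum-power constraint on $X$. In particular, they expected none for Boolean inputs or under element-wise restrictions. Their bound involves the input distributions that the scheme itself induces, so it does not decide the question.

We settle it for models in which $W$ is known and symmetric in its $K$ arguments. Let $\Tna$ and $\Tad$ be the nonadaptive and adaptive sample complexities. For unconstrained inputs from an alphabet of fixed size $q$, and $K\le N^\theta$ with $\theta<1$, Theorem \ref{thm:gap} gives
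\begin{equation}\label{eq:main}
\sup_W\frac{\Tna}{\Tad}=\Theta\bigl(\min\{K^{(q-1)/2},\,K\log N\}\bigr).
\end{equation}
The conjecture therefore fails by a polynomial factor, already with one-bit outputs. The bound $O(K\log N)$ holds for all alphabets, with or without a power budget per measurement.

We then analyze each model individually, through two parameters. The first, $V$, is the largest \emph{variance} of the output law, in Hellinger distance, that one input can produce when $S$ is random. The second, $\Delta$, is the largest squared Hellinger distance between the output laws of two histograms of $X_S$ that differ by a typical sampling fluctuation. Whenever $K^{(q-1)/2}\le K\log N$, and so always for $q\le 3$, Corollary \ref{cor:formula} gives
\[
\Tna\approx\frac{K\log N}{V},\qquad \Tad\approx\frac{K\log N}{\Delta}
\]
up to powers of $\log K$. Thus adaptivity helps when the largest local variation of the model is much greater than its average local variation. Two stages obtain essentially the whole gain.

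Mutual information bounds for \eqref{eq:model} with IID designs appear in \cite{AAS,SC}. They continue the theory of screening experiments surveyed in \cite{Malyutov}, which also treats sequential designs and the connection with multiple-access channels. Feedback can increase the capacity of such a channel \cite{GW}, though by at most a factor of two in the Gaussian case \cite{Thomas}. In classical group testing, an unbounded gain from adaptivity occurs only for $K=N^{1-o(1)}$, and it is at most logarithmic \cite{BPS}. Polynomial gains occur when the number of tests per item is limited \cite{Gebhard}, which is a constraint of sum-power type.

The closest works are \cite{CJZ,Chan}. Cheng, Jaggi and Zhou \cite{CJZ} study nonadaptive Boolean tests with a monotone binary response, using a sensitivity parameter defined on windows like ours. Chan et al.\ \cite{Chan} first find a reference pool with a prescribed number of defectives and then test against it, and our algorithms build on this idea. They obtain a square-root saving over their own nonadaptive scheme. This is not a separation, since $O(K\log N)$ nonadaptive tests suffice in their model by \cite{CJZ}. To our knowledge, neither \eqref{eq:main} nor an explicit formula for $\Tad$ that covers all symmetric models with growing $K$ was known.

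\section{A Framework for Symmetric Observation Models}

Throughout, $K\ge2$, $N\ge3K$, and $S$ is uniform among the sets of size $K$. A sample consists of a row $x\in\cX^N$ and an output $Y\in\cY$ with density $W(\cdot|x_S)$. Noise is independent across samples. The model $W$ is known and invariant under permutations of $x_S$, and it may depend on $K$ and $N$. We exclude latent parameters that persist across samples, and show in Section \ref{sec:disc} that this is necessary.

Let $\Tna$, $T_2$ and $\Tad$ be the least numbers of samples with which a nonadaptive, two-stage or fully adaptive scheme finds $S$ with error probability at most $1/3$. Schemes may be randomized. In lower bounds we fix their randomness. Logarithms are natural, and
\[
L=\log(2K),\qquad \kappa=\frac{\log N}{\log(N/K)}.
\]
We always have $\kappa\le2L$, and $\kappa\le1/(1-\theta)$ if $K\le N^\theta$.

Write $F(x_S)=\sqrt{W(\cdot|x_S)}$. This is a unit vector in $L^2$, and distances between such vectors are Hellinger distances. With $\Var F=\E\|F-\E F\|^2$, define
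\[
V=\sup_{x}\ \Var_S F(x_S).
\]
We assume $V>0$, since otherwise recovery is impossible.

For $\cX=\{0,\dots,q-1\}$, $q\geq 2$, the model depends only on the \emph{type} $\tau=\sum_{k\in S}v(x_k)$, where $v(a)$ is the unit vector $e_a\in\mathbb R^q$. We call this the \emph{finite case} and put
\[
M=K^{(q-1)/2}.
\]
In the \emph{interval case}, $\cX=[0,1]$ and $W$ depends only on $\sum_{k\in S}x_k$. There we set $q=2$ and $v(x)=(1-x,x)$. In both cases $\cT$ denotes the set of types, and we write $F(\tau)$. On $\mathbb R_+^q$ let
\[
d(\tau,\tau')=\max_a\bigl|\sqrt{\tau_a}-\sqrt{\tau'_a}\bigr|.
\]
Two types are \emph{neighbors} if they differ in at most two coordinates and $d(\tau,\tau')\le1$. Define
\[
\Delta=\sup\{\|F(\tau)-F(\tau')\|^2:\ \tau,\tau'\text{ neighbors}\}.
\]
Changing one entry of $x_S$ leads to a neighbor, so it moves $F$ by at most $\sqrt\Delta$. The letters $c,C$ denote positive constants that depend at most on $q$ and may change between occurrences.

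We use three lemmas. The first is the usual Bhattacharyya bound.

\begin{lemma}\label{lem:ML}
Fix $S$ and a family of candidate sets that contains it. Let the rows be IID copies of $X$, where
\[
\E\|F(X_S)-F(X_{S'})\|^2\ge\gamma|S\setminus S'|/K
\]
for every candidate $S'$. With $\lceil8K\log N/\gamma\rceil$ samples, maximum likelihood decoding fails with probability at most $1/35$.
\end{lemma}

\begin{IEEEproof}
Let $|S\setminus S'|=\ell$. The probability that $S'$ is at least as likely as $S$ is at most $(\E\langle F(X_S),F(X_{S'})\rangle)^T\le e^{-T\gamma\ell/(2K)}\le N^{-4\ell}$. There are at most $N^{2\ell}$ such sets, and $N\ge6$.
\end{IEEEproof}

The second is a variant of Rothaus's lemma \cite{Rothaus}. It lets us avoid losing a logarithm in \eqref{eq:main}.

\begin{lemma}\label{lem:ent}
Let $U$ have law $\pi$ on a finite set $\mathcal U$, and let $Y$ have density $F_u^2$ given $U=u$, where $F_u\geq 0$. For every nonnegative $g\in L^2$,
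\begin{equation}\label{eq:ent}
I(U;Y)\le\sum_u\pi_u\Bigl(8+\log\frac1{\pi_u}\Bigr)\|F_u-g\|^2\le8\sum_u\|F_u-g\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:diam}
I(U;Y)\le\bigl(8+\log\min\{|\mathcal U|,|\cY|\}\bigr)\max_{u,u'}\|F_u-F_{u'}\|^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\psi(z)=2z^2\log z-z^2+1$. Since $\psi(1)=\psi'(1)=0$ and $\psi''(z)=4+4\log z$, we have $\psi(z)\le(z-1)^2(2+2\log_+z)$.

Fix $y$ and put $f_u=F_u(y)$, $\epsilon_u=f_u-g(y)$ and $s=(\sum_u\pi_u\epsilon_u^2)^{1/2}$. The contribution of $y$ to $I(U;Y)$ equals $\inf_{b>0}\sum_u\pi_ub^2\psi(f_u/b)$. It vanishes if $s=0$. Otherwise take $b=g(y)+s$. If $f_u>b$, then $f_u-b\le\epsilon_u$ and $f_u/b\le\epsilon_u/s\le\pi_u^{-1/2}$. The contribution is therefore at most
\[
2\sum_u\pi_u(\epsilon_u-s)^2+\sum_u\pi_u\epsilon_u^2\log\frac1{\pi_u}
\le\sum_u\pi_u\epsilon_u^2\Bigl(8+\log\frac1{\pi_u}\Bigr).
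\]
Integrating over $y$ and using $\pi(8+\log(1/\pi))\le8$ gives \eqref{eq:ent}.

For \eqref{eq:diam}, apply the first inequality in \eqref{eq:ent} to a capacity-achieving $\pi$, with $g$ equal to one of the $F_u$. If $\cY$ is finite, this $\pi$ can be chosen with at most $|\cY|$ atoms \cite[Sec.~4.5]{Gallager}.
\end{IEEEproof}

We will combine \eqref{eq:ent} with the elementary inequality
\begin{equation}\label{eq:young}
\pi\log(1/\pi)\le\pi\log(1/w)+w,\qquad w>0 .
\end{equation}

\begin{lemma}\label{lem:types}
\begin{enumerate}
\item[(a)] For any alphabet, if $X$ has IID entries, then $\Var F(X_S)\le2V$.
\item[(b)] In the finite and interval cases, $\|F(\tau)-F(\tau')\|\le q(1+4d(\tau,\tau'))\sqrt\Delta$.
\item[(c)] In the finite case, fix a type $\sigma$ and let $p^\sigma_a=(\sigma_a+1)/(K+q)$. If $d(\tau,\sigma)\le1$, then $K$ IID symbols with law $p^\sigma$ have type $\tau$ with probability at least $c\sqrt K\prod_a(1+\tau_a)^{-1/2}$. In particular this probability is at least $c/M$.
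\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) Let $(S,S')$ be a uniform pair of disjoint sets. Averaging over $X$ first gives $\E\|F(X_S)-F(X_{S'})\|^2=2\Var F(X_S)$. For fixed $X$, the average over the pair is at most $4V$, because both sets are uniform.

(b) Move from $\tau$ to $\tau'$ in steps. At each step choose one coordinate above its target and one below. Transfer the largest amount $n$ between them that leads to a neighbor and overshoots neither target. At most $q$ steps bring a coordinate to its target.

In every other step some square root moves by at least $1/4$. This is clear in the interval case. In the finite case $n\ge1$, and transferring $n+1$ would move a square root by more than $1$. The claim then follows from $\frac{u'-u}{2\sqrt{u'}}\le\sqrt{u'}-\sqrt u\le\frac{u'-u}{\sqrt{u'}}$ for $u<u'$. Each coordinate moves monotonically, so there are at most $4q\,d(\tau,\tau')$ such steps.

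(c) By Stirling's formula the probability is at least
\[
c\sqrt K\prod_a(1+\tau_a)^{-1/2}\,e^{-KD(\tau/K\|p^\sigma)} .
\]
We have $Kp^\sigma_a\ge(\sigma_a+1)/q$, $|Kp^\sigma_a-\sigma_a|\le q$ and $|\tau_a-\sigma_a|\le2\sqrt{\sigma_a}+1$. Hence $KD(\tau/K\|p^\sigma)\le\sum_a(\tau_a-Kp^\sigma_a)^2/(Kp^\sigma_a)\le C$.
\end{IEEEproof}

In the finite case, let $g_\sigma$ be the mean of $F$ under $p^\sigma$. Parts (a) and (c) give
\begin{equation}\label{eq:window}
\sum_{\tau:\,d(\tau,\sigma)\le1}\|F(\tau)-g_\sigma\|^2\le CMV,\qquad\text{and hence}\qquad\Delta\le CMV .
\end{equation}

\section{Bounds for Arbitrary Input Alphabets}

Our first theorem limits the gain in every symmetric model.

\begin{theorem}[Universal bound]\label{thm:univ}
For every input alphabet, with absolute constants,
\[
\frac cV\le\Tad\le\Tna\le\frac{CK\log N}{V}.
\]
The same holds if rows are restricted to a permutation-invariant set $\cA\subset\cX^N$ and the supremum defining $V$ is taken over $\cA$.
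\end{theorem}

A fixed power budget per row is one such restriction. The lower bound says that an adaptive scheme has no advantage until it has learned something about $S$.

\begin{IEEEproof}
\emph{Upper bound.} Choose $x$ with $\Var_SF(x_S)\ge V/2$, and let $X$ be a uniform permutation of $x$. Let $P_\ell$ be the symmetric Markov kernel that moves a set $S$ to a uniform set $R$ with $|S\setminus R|=\ell$. We bound its spectral gap by the contraction method \cite[Thm.~13.1]{LP}.

Call two sets adjacent if they differ by one exchange, say of $a\in S$ for $b\notin S$. Couple their next states as $R$ and the image of $R$ under the transposition $(a\,b)$. These are equal or adjacent. They are equal when $a,b\notin R$, which has probability
\[
\frac\ell K\Bigl(1-\frac\ell{N-K}\Bigr)\ge\frac\ell{2K}.
\]
So $P_\ell$ multiplies the largest difference of a function across adjacent sets by at most $1-\ell/(2K)$. This bounds the eigenvalue of every nonconstant eigenfunction. Applying the bound to each coordinate of $F$ gives, for $|S\setminus S'|=\ell$,
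\[
\E\|F(X_S)-F(X_{S'})\|^2\ge2\cdot\frac\ell{2K}\cdot\frac V2 .
\]
Lemma \ref{lem:ML} now applies with $\gamma=V/2$.

\emph{Lower bound.} Let $g_x=\E_SF(x_S)$ and $Q_x=g_x^2/\|g_x\|^2$. Then
\[
\E_S\bigl\|F(x_S)-\sqrt{Q_x}\bigr\|^2=2-2\|g_x\|\le2(1-\|g_x\|^2)\le2V.
\]
Consider a null experiment in which each row $x$ is answered from $Q_x$, independently of $S$. Its error probability is $1-1/\binom NK\ge14/15$. Set
\[
\xi_t=\sqrt{W(Y^{(t)}|X_S^{(t)})/Q_{X^{(t)}}(Y^{(t)})}-1,\qquad
h_t^2=\bigl\|F(X_S^{(t)})-\sqrt{Q_{X^{(t)}}}\bigr\|^2 .
\]
Under the null, given $S$ and the past, $\xi_t$ has mean $-h_t^2/2$ and second moment $h_t^2$. With $\eta=2TV$, it follows that $\E\sum_t\xi_t^2\le\eta$ and $\E|\sum_t\xi_t|\le\sqrt\eta+\eta/2$.

If $\eta$ is below a small constant, then with null probability at least $2/3$ both $\sum_t\xi_t^2$ and $|\sum_t\xi_t|$ are at most $1/20$. On this event $\log(1+\xi_t)\ge\xi_t-\xi_t^2$, so the likelihood ratio $\prod_t(1+\xi_t)^2$ of the true experiment is at least $e^{-1/5}$. The true error probability is then at least $e^{-1/5}(14/15-1/3)>1/3$.
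\end{IEEEproof}

\section{A Local Lower Bound for Adaptive Schemes}

The \emph{cell} of a type $\tau$ is the integer vector $(\lfloor\sqrt{\tau_a}\rfloor)_a$. Let $\Gamma$ be the supremum of $I(\tau;Y)$ over finitely supported laws on the types of a single cell.

\begin{theorem}[Adaptive lower bound]\label{thm:lb}
In the finite and interval cases,
\[
\Tad\ge\frac{cK\log(N/K)}{\Delta+\Gamma}.
\]
\end{theorem}

We start from the argument of \cite{AS}, which reveals part of $S$ to the decoder. We reveal a random half. Whatever the scheme has learned, that half locates the type to within $O(1)$ cells, so only the local behavior of the model matters.

\begin{IEEEproof}
Let $\St$ contain each element of $S$ independently with probability $1/2$. The scheme does not see $\St$. We have
\[
H(S|\St)=\E\log\binom{N-|\St|}{K-|\St|}\ge\frac K2\log\frac NK\ge\log3 .
\]
The error event is independent of $|\St|$, so Fano's inequality gives
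\begin{equation}\label{eq:fano}
\sum_{t=1}^TI(S;Y^{(t)}|Y^{(1:t-1)},\St)\ge\frac23H(S|\St)-\log2\ge cK\log\frac NK .
\end{equation}

Condition on the past at time $t$. The row $x$ is now fixed, $S$ has some posterior law, and $\St$ is still a random half of $S$. Let $\tau$ be the type of $x_S$, let $U$ be its cell, and let $Z=\sum_{k\in\St}v(x_k)$. The output depends on $(S,\St)$ only through $\tau$, and $Z$ is a function of $\St$. Therefore
\begin{align}
I(S;Y|\St)&=I(\tau;Y)-I(\St;Y)\le I(\tau;Y|Z)\nonumber\\
&=I(U;Y|Z)+I(\tau;Y|U,Z)\le I(U;Y|Z)+\Gamma .\label{eq:split}
\end{align}

It remains to show that $I(U;Y|Z)\le C\Delta$. Let $R(u,z)=\max_a|u_a-\lfloor\sqrt{2z_a}\rfloor|$. Given $S$, the difference $2Z_a-\tau_a$ is a sum of the numbers $v_a(x_k)\in[0,1]$ with independent random signs. Its fourth moment is at most $3\tau_a^2$. It vanishes if $\tau_a=0$, and otherwise $|\sqrt{2Z_a}-\sqrt{\tau_a}|\le|2Z_a-\tau_a|/\sqrt{\tau_a}$. Thus
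\begin{equation}\label{eq:moment}
\E\,R(U,Z)^4\le C .
\end{equation}

Let $\hat\tau(z)$ be a type nearest to $2z$ in the metric $d$. Every type in cell $u$ is within distance $2(R(u,z)+1)$ of $\hat\tau(z)$. Given $U=u$ and $Z=z$, the law of $Y$ is a mixture over such types. By Lemma \ref{lem:types}(b) and convexity, its squared Hellinger distance to $W(\cdot|\hat\tau(z))$ is at most $C(1+R(u,z))^2\Delta$.

For each $z$, apply \eqref{eq:ent} with $g=F(\hat\tau(z))$, and then \eqref{eq:young} with $w=e^{-R(u,z)}$. This gives
\[
I(U;Y|Z)\le C\Delta\Bigl(\E\bigl[(1+R)^2(8+R)\bigr]+\sum_{u\in\mathbb Z^q}(1+\|u\|_\infty)^2e^{-\|u\|_\infty}\Bigr),
\]
where $R=R(U,Z)$. By \eqref{eq:moment} the right side is at most $C\Delta$. The theorem follows from \eqref{eq:fano} and \eqref{eq:split}.
\end{IEEEproof}

\begin{corollary}\label{cor:lb}
In the finite and interval cases,
\begin{equation}\label{eq:lbD}
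\Tad\ge\frac{cK\log(N/K)}{\Delta\log\min\{|\cT|,|\cY|\}} .
\end{equation}
In the finite case we also have
\begin{equation}\label{eq:lbV}
\Tad\ge\frac{cK\log(N/K)}{MV},\qquad\Tna\ge\frac{cK\log(N/K)}{LV}.
\end{equation}
\end{corollary}

\begin{IEEEproof}
A cell has diameter at most $1$. Bounding $\Gamma$ by \eqref{eq:diam} and Lemma \ref{lem:types}(b) gives \eqref{eq:lbD}. Bounding it by \eqref{eq:ent} and \eqref{eq:window} gives $\Delta+\Gamma\le CMV$, which proves the first part of \eqref{eq:lbV}.

For a nonadaptive scheme, Fano's inequality gives
\begin{equation}\label{eq:fanona}
\Tna\cdot\sup_xI(S;Y)\ge cK\log(N/K),
\end{equation}
where $S$ is uniform and $Y$ is the output for row $x$. Apply \eqref{eq:ent} to the type with $g=\E_SF(x_S)$, and then \eqref{eq:young} with $w=(2K)^{-2q-2}$. Since $|\cT|\le(2K)^q$ and $\|F(\tau)-g\|\le K\sqrt\Delta$, we obtain $I(S;Y)\le CLV+w(2K)^qK^2\Delta$. By \eqref{eq:window} this is at most $CLV$.
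\end{IEEEproof}

\section{An Upper Bound for Two-Stage Recovery}

We now show that \eqref{eq:lbD} is nearly attained in every model, after an initial cost that does not depend on $N$.

\begin{theorem}[Two-stage upper bound]\label{thm:ub}
In the finite case,
\[
T_2\le C\,\frac{L^2M+L^3K\log N}{\Delta}.
\]
\end{theorem}

Together with Theorem \ref{thm:univ}, Corollary \ref{cor:lb} and $\log|\cT|\le qL$, this gives the formulas stated in the introduction.

\begin{corollary}\label{cor:formula}
In the finite case, suppose that $M\le K\log N$, as always holds for $q\le3$. Then for every model,
\[
\frac{c}{\kappa L}\le\frac{\Tna V}{K\log N}\le C,\qquad
\frac{c}{\kappa L}\le\frac{\Tad\Delta}{K\log N}\le\frac{T_2\Delta}{K\log N}\le CL^3 .
\]
In particular, $\Tna/\Tad$ equals $\Delta/V$ up to powers of $L$.
\end{corollary}

The first stage finds rows whose output law is far from a local average. The second stage perturbs these rows at a random scale. The following lemma shows that the perturbations carry information about every element of $S$ at which the row is zero.

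Fix $S$, a row $x$ and $0<r\le1/2$. Suppose that $m$ entries of $x_S$ lie in $\{0,1\}$, and that $j<m$ of them equal $1$. Form $X^s$ from $x$ by redrawing each entry in $\{0,1\}$, independently with probability $s$, from Bernoulli$(r)$. Let $\phi(s)=\E F(X^s_S)$.

\begin{lemma}\label{lem:pert}
There is a function $\iota(s)\ge0$ such that, for $0<s<1$ and every $S'$,
\begin{align}
\E\|F(X^s_S)-F(X^s_{S'})\|^2&\ge\iota(s)\,\bigl|\{k\in S\setminus S':x_k=0\}\bigr|,\label{eq:infl}\\
\|\phi'(s)\|&\le\sqrt{\frac{2\iota(s)}r}\Bigl(\frac{|j-mr|}{\sqrt s}+\frac{\sqrt j}s\Bigr).\label{eq:deriv}
\end{align}
\end{lemma}

\begin{IEEEproof}
Entries that start at $0$ have mean $\mu_0=sr$ and variance $v_0\ge sr/2$. Entries that start at $1$ have mean $\mu_1=1-s(1-r)$ and variance $v_1\ge s(1-r)(1-s)$. Take $k\in S$ with $x_k=0$ and put
\[
A=\E[F(X^s_S)|X^s_k=1]-\E[F(X^s_S)|X^s_k=0].
\]
If $j\ge1$, take $k'\in S$ with $x_{k'}=1$ and define $A'$ in the same way. By the symmetry of $W$, the conditional mean of $F$ given $(X^s_k,X^s_{k'})$ depends only on their sum. Call its three values $f_0,f_1,f_2$ and put $B=f_2-2f_1+f_0$. Then $A=f_1-f_0+\mu_1B$ and $A'=f_1-f_0+\mu_0B$, so $A'=A-(1-s)B$. If $j=0$, put $B=0$ and $A'=A$.

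The mean of $F$ is affine in the mean of each entry. Hence
\begin{equation}\label{eq:phi}
\phi'(s)=(m-j)rA-j(1-r)A'=(mr-j)A+j(1-r)(1-s)B .
\end{equation}
Define $\iota(s)=v_0\|A\|^2+jv_0v_1\|B\|^2$. Then \eqref{eq:deriv} follows from \eqref{eq:phi} and the lower bounds on $v_0$ and $v_1$.

Let $\chi_k$ be $X^s_k$ standardized to mean $0$ and variance $1$. Consider the orthonormal functions $\chi_k$ and $\chi_k\chi_{k'}$, where $k\in S\setminus S'$ has $x_k=0$ and $k'\in S$ has $x_{k'}=1$. The coefficients of $F(X^s_S)$ on them are $\sqrt{v_0}A$ and $\sqrt{v_0v_1}B$. Those of $F(X^s_{S'})$ vanish, because $k\notin S'$. Bessel's inequality gives \eqref{eq:infl}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ub}]
If $K$ is bounded in terms of $q$, Theorem \ref{thm:univ} and \eqref{eq:window} suffice. So let $K$ be large, fix $S$, and put $\delta=\sqrt\Delta$.

\emph{Choice of symbols.} Let the neighbors $\tau$ and $\tau'=\tau+n(e_b-e_a)$, $n\ge1$, attain $\Delta$. Let $a^*$ be a most frequent symbol of $\tau$. If $a^*\notin\{a,b\}$, then $\tau+n(e_{a^*}-e_a)$ is a neighbor of both $\tau$ and $\tau'$, because $\tau_{a^*}\ge\tau_b$.

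In either case, after renaming symbols, there are neighbors $\sigma,\sigma'$ that differ only in coordinates $0$ and $1$, with
\[
\|F(\sigma)-F(\sigma')\|\ge\delta/2,\qquad\sigma_0+\sigma_1\ge K/q,\qquad\sigma_0\ge\sigma_1 .
\]
Let $p=p^\sigma$ and $r=p_1/(p_0+p_1)$. Then $p_0\ge1/(2q)$ and $1/(qK)\le r\le1/2$.

\emph{First stage.} Draw a row $x$ with IID entries from $p$. Obtain $x'$ by redrawing all its entries in $\{0,1\}$ from Bernoulli$(r)$. Then $x'$ has the same law as $x$. Call the pair \emph{good} if $\|F(x_S)-F(x'_S)\|\ge\delta/4$.

The conditional law of the type of $x'_S$ is the same whether $x_S$ has type $\sigma$ or $\sigma'$. Also, every vector is at distance at least $\delta/4$ from one of $F(\sigma)$ and $F(\sigma')$. By Lemma \ref{lem:types}(c), the pair is good with probability at least $c/M$.

Draw $\lceil C_2ML\rceil$ independent pairs and sample each row $n=\lceil C_3L/\Delta\rceil$ times. Estimate its value of $F$ by maximum likelihood over $\cT$. Accept a pair if its two estimates are at distance at least $3\delta/16$. For the analysis, associate with each pair the set $D=\{k\in S:x_k=x'_k=0\}$.

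Choose $C_1,C_2,C_3$ large, in this order. Each of the following then fails with probability at most $1/20$.
\begin{enumerate}
\item At least $C_1L$ pairs are good. This follows from Chernoff's bound.
\item All estimates are within $\delta/32$ of the truth. As in Lemma \ref{lem:ML}, the failure probability for one row is at most $|\cT|e^{-n\Delta/2048}$.
\item Every row satisfies $|j-mr|\le CL\sqrt{Kr}$ and $j\le CLKr$. Given $m$, the count $j$ is Binomial$(m,r)$, so this follows from Bernstein's inequality and $Kr\ge1/q$.
\item Every pair has $|D|\ge K/(8q)$. Each $k\in S$ lies in $D$ independently with probability $p_0(1-r)\ge1/(4q)$, and $K$ is large.
\end{enumerate}
On these events all good pairs are accepted, and every accepted pair has $\|F(x_S)-F(x'_S)\|\ge\delta/8$.

Condition on all outputs and, for each pair, on the joint histogram of $(x_k,x'_k)_{k\in S}$. This determines the four events, the accepted pairs and the sizes $|D|$. By symmetry, the sets $D$ remain independent and uniform with those sizes. Suppose the four events hold. By Chernoff's bound, except with probability $Ke^{-C_1L/(64q)}\le1/20$,
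\begin{equation}\label{eq:cover}
\text{each $k\in S$ lies in $D$ for at least a fraction $1/(16q)$ of the accepted pairs.}
\end{equation}

\emph{Second stage.} Generate IID rows as follows. Pick an accepted pair and one of its two rows uniformly. Draw $s\in[s_0,1]$ with density proportional to $1/s$, where $s_0=1/(32K)$. Use the perturbation $X^s$ of the chosen row.

The two rows of a pair have the same $\phi(1)$. So one of them satisfies $\|\phi(1)-\phi(0)\|\ge\delta/16$. Each redrawn entry of $x_S$ moves $F$ by at most $\delta$, so $\|\phi(s_0)-\phi(0)\|\le s_0K\delta=\delta/32$. For this row, \eqref{eq:deriv}, item 3 and the Cauchy--Schwarz inequality give
\[
\frac\Delta{32^2}\le\Bigl(\int_{s_0}^1\|\phi'(s)\|\,ds\Bigr)^2
\le CK\int_{s_0}^1\frac{\iota(s)}s\,ds\int_{s_0}^1\Bigl(L^2+\frac Ls\Bigr)ds
\le CKL^3\,\E_s\iota(s).
\]
Average \eqref{eq:infl} over the choices and use \eqref{eq:cover}. For every $S'$, a second-stage row $X$ satisfies
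\[
\E\|F(X_S)-F(X_{S'})\|^2\ge\frac{c\Delta}{L^3}\cdot\frac{|S\setminus S'|}K .
\]
By Lemma \ref{lem:ML}, $CL^3K\log N/\Delta$ such rows suffice. The first stage uses at most $CL^2M/\Delta$ samples. The total error probability is at most $5/20+1/35<1/3$.
\end{IEEEproof}

\section{Applications}

We apply the bounds to the two settings that motivated the conjecture of \cite{AS}: pooled tests and quantized linear measurements.

\subsection{Group Testing with a General Response}

For $q=2$, the finite case is group testing in which the outcome is an arbitrary noisy function of the number of defectives in the pool. Larger $q$ allows several treatments of each item. There is no constraint on the test matrix.

\begin{theorem}[Largest gain]\label{thm:gap}
For every $q\ge2$, $K\ge2$ and $N\ge3K$,
\[
\frac c\kappa\min\{K^{(q-1)/2},K\log N\}\le\sup_W\frac{\Tna}{\Tad}\le C\min\{\kappa K^{(q-1)/2},K\log N\}.
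\]
The supremum is over all symmetric models with $q$-ary inputs. The lower bound holds for a model with binary outputs.
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem \ref{thm:univ} and \eqref{eq:lbV}. The lower bound is trivial for $K<q$, so let $K\ge q$. Fix a type $\tau^*$ whose entries are all at least $\lfloor K/q\rfloor$. Let $Y$ be Bernoulli$(3/4)$ if $\tau=\tau^*$ and Bernoulli$(1/4)$ otherwise. We prove that
\begin{equation}\label{eq:needle}
\Tna\ge cMK\log(N/K),\qquad\Tad\le C(M+K\log N),
\end{equation}
which implies the theorem.

\emph{Nonadaptive schemes.} Let a row contain $n_a$ copies of symbol $a$, and put $\rho=K/N\le1/3$. Then
\[
P(\tau=\tau^*)=\frac{\prod_aP(\mathrm{Bin}(n_a,\rho)=\tau_a^*)}{P(\mathrm{Bin}(N,\rho)=K)} .
\]
The denominator is at least $c/\sqrt K$ by Stirling's formula. Also $P(\mathrm{Bin}(n,\rho)=j)\le C/\sqrt j$ for all $n\ge j\ge1$. For $j\le n/2$ this is again Stirling's formula, and for $j>n/2$ Hoeffding's inequality gives the bound $e^{-n/18}\le e^{-j/18}$.

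Thus $P(\tau=\tau^*)\le C/M$ for every row. Comparing with Bernoulli$(1/4)$ gives $I(S;Y)\le P(\tau=\tau^*)D(\tfrac34\|\tfrac14)\le C/M$. Now apply \eqref{eq:fanona}.

\emph{An adaptive scheme.} We first search for a row of type $\tau^*$. Draw candidates with IID entries from $p^{\tau^*}$. By Lemma \ref{lem:types}(c), each is correct with probability at least $c/M$. Sample a candidate repeatedly and track the number of ones minus the number of zeros. Discard the candidate when this walk reaches $-1$. Accept it and stop when the walk reaches $b=\lceil CL\rceil$.

A wrong candidate uses at most $2$ samples on average and is accepted with probability at most $3^{-b}$. A correct one uses at most $2b$ on average and is accepted with probability at least $2/3$. In expectation we examine at most $CM$ candidates, of which at most $3/2$ are correct. The expected cost is therefore at most $CM$, and a wrong candidate is accepted with probability at most $1/20$. By Markov's inequality, stopping after $CM$ samples adds at most $1/20$ to the error probability.

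Given a correct row $x$, generate further rows as follows. Choose a symbol $a$ uniformly, and change each entry equal to $a$ to $a+1 \bmod q$, independently with probability $1/(2K)$. Decode among the sets $S'$ for which $x_{S'}$ has type $\tau^*$.

For $k\in S\setminus S'$, the probability that $k$ is the only changed position in $S\cup S'$ is at least $1/(2eqK)$. These events are disjoint. On each of them, $S'$ keeps type $\tau^*$ and $S$ does not. So Lemma \ref{lem:ML} applies with $\gamma=c$, which proves \eqref{eq:needle}.
\end{IEEEproof}

In this model $\Delta$ is a constant and $V\le C/M$, so $\Tad\ge cM$ by Theorem \ref{thm:univ}. The additive term in Theorem \ref{thm:ub} is therefore necessary, up to its logarithmic factor.

\subsection{Quantized Compressive Sensing}

Now let $Y$ take finitely many values and depend on the row only through $t=\sum_{k\in S}x_k$. This is CS with equal nonzero coefficients, arbitrary noise and an arbitrary quantizer. It includes noisy 1-bit CS for such signals. We write $F(t)$ for the square root of the output law.

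\begin{theorem}\label{thm:cs}
\begin{enumerate}
\item[(a)] If $\cX=\mathbb R$, then $\Tna/\Tad\le C\kappa\log|\cY|$.
\item[(b)] If $\cX=[0,1]$, then $\Tna/\Tad\le C\kappa L^2\log|\cY|$.
\item[(c)] If $\cX=[0,1]$ and $K$ is large, some model with $|\cY|\le K$ has $\Tna/\Tad\ge cL/(\kappa\log L)$.
\end{enumerate}
\end{theorem}

By an affine change of variables, parts (b) and (c) hold for any bounded closed interval with nonempty interior. They thus cover element-wise amplitude constraints.

\begin{IEEEproof}
(a) Let $\bar\Delta=\sup_{t,t'}\|F(t)-F(t')\|^2$. Take IID entries $t/K+(t'-t)\xi_k$ with $\xi_k\sim$ Bernoulli$(1/K)$. Their sum over $S$ equals each of $t$ and $t'$ with probability at least $1/4$. So $V\ge c\bar\Delta$ by Lemma \ref{lem:types}(a). By \eqref{eq:diam}, each adaptive sample carries at most $C\bar\Delta\log|\cY|$ nats about $S$, given the past. Fano's inequality and Theorem \ref{thm:univ} complete the proof.

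(b) By \eqref{eq:lbD} and Theorem \ref{thm:univ}, it suffices to show that $\Delta\le CL^2V$. We use the standard dyadic argument for functions of bounded mean oscillation.

Let $t\le K/2$ and $0<a\le1/2$. Let $w$ be a power of two such that $n=w^2-1$ satisfies $n\le t$ and $n<K/2$. Take IID entries
\[
(t-an)/K+a\xi_k\in[0,1],\qquad\xi_k\sim\text{Bernoulli}\bigl((n+1)/(K+2)\bigr).
\]
Their sum over $S$ is $t+a(J-n)$, where $J=\sum_{k\in S}\xi_k$. Since $w^2\le n+w$ and $w^2\le K-n$, the binary types with $J=n+i$, $0\le i\le w$, are within distance $1$ of $(K-n,n)$. By Lemma \ref{lem:types}(c), each has probability at least $c/w$. If $g_w$ is the mean of $F$ under this design, Lemma \ref{lem:types}(a) gives
\[
\sum_{i=0}^w\|F(t+ai)-g_w\|^2\le CwV .
\]
The same holds for all smaller powers of two. It implies $\|F(t)-g_1\|\le C\sqrt V$, and comparing consecutive scales on their common points gives $\|g_w-g_{w/2}\|\le C\sqrt V$ for $w\geq 2$. There are $O(L)$ scales, so
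\begin{equation}\label{eq:bmo}
\sum_{i=0}^w\|F(t+ai)-F(t)\|^2\le CwL^2V .
\end{equation}

Let $t<t'$ correspond to neighbors. By splitting at $K/2$ and using the symmetry $x\mapsto1-x$, we may assume that $t'\le K/2$. Let $w$ be the largest power of two with $w^2-1\le t$. Then \eqref{eq:bmo} holds with this $w$ at every point of $[t,t']$, and $t'-t\le2\sqrt t+1\le6w$.

Cut $[t,t']$ into $24$ equal pieces. For a piece $[u,u']$ take $a=(u'-u)/\lceil w/2\rceil\le1/2$. The progressions in \eqref{eq:bmo} that start at $u$ and at $u'$ share at least $w/2$ points. Hence $\|F(u)-F(u')\|^2\le CL^2V$, and so $\Delta\le CL^2V$.

(c) Let $m\in[L^2,2L^2)$ be a power of two, so that $m\le K/2$ for large $K$. If $t\in m\mathbb Z$, the model outputs $t$. Otherwise it outputs one of two further symbols, according to whether $(t\bmod m)<m/2$.

We claim that $H(Y)\le C$ for every row $x$. Put $\rho=K/N$, and let
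\[
\nu^2=\Var_S t=\frac N{N-1}\rho(1-\rho)\sum_n(x_n-\bar x)^2,
\]
where $\bar x$ is the mean entry. If $\nu\le m$, the integer $\lfloor t/m\rfloor$ has bounded variance and hence bounded entropy. Together with one ternary variable it determines $Y$.

If $\nu>m$, we use H\"oglund's theorem \cite{Hoglund}. It states that the distribution function of $t$ differs from a normal one by at most
\[
\frac{C\sum_n|x_n-\bar x|^3}{\sqrt{\rho(1-\rho)}\,\bigl(\sum_n(x_n-\bar x)^2\bigr)^{3/2}} .
\]
This is at most $C/\nu$, so each atom of $t$ has mass at most $C/\nu$. Chebyshev's inequality with $\lambda=m^{1/3}$ gives
\[
P(t\in m\mathbb Z)\le\lambda^{-2}+(2\lambda\nu/m+1)\,C/\nu\le Cm^{-2/3}.
\]
Thus $H(Y)\le\log3+Cm^{-2/3}L\le C$. By \eqref{eq:fanona}, $\Tna\ge cK\log(N/K)$.

An adaptive scheme can find $J=\sum_{k\in S}z_k$, for any $z\in\{0,1\}^N$, with $O(\log m)$ samples. The row with entries $z_k/2+b/K$, $0\le b<m$, reveals whether $(J/2+b)\bmod m<m/2$. Bisection over $b\in\frac12\mathbb Z$ determines $J/2\bmod m$. One more sample, with $J/2+b\in m\mathbb Z$, then reveals $J$.

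For uniform $z$, two sets with $|S\setminus S'|=\ell$ have equal counts with probability $\binom{2\ell}\ell4^{-\ell}\le(\ell+1)^{-1/2}\le(K+1)^{-\ell/(2K)}$. By the union bound in Lemma \ref{lem:ML}, $\lceil8K\log N/\log(K+1)\rceil$ counts suffice to identify $S$. Therefore $\Tad\le CK\log N\,(\log L)/L$.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The reasoning behind the conjecture in \cite{AS} is that, without a power constraint, a good input distribution can be chosen in advance for all supports at once. A fixed design can indeed choose the expected histogram of $X_S$. Over a finite alphabet, however, it cannot remove the sampling fluctuations, which spread the histogram over as many as $\Theta(K^{(q-1)/2})$ values. An adaptive scheme can test rows and keep those that land on an informative value. Corollary \ref{cor:formula} shows that, in its range and up to logarithms, this selection accounts for the whole gain. With real-valued linear measurements, a constant row fixes the sum exactly, and the polynomial gain disappears.

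The exclusion of persistent latent parameters cannot be dropped from Theorem \ref{thm:univ}. Take Boolean inputs, let one uniformly chosen element of $S$ be special, and give each other element a hidden uniform bit $\beta_k$. Let the output be the number of these other elements with $x_k\ne\beta_k$, together with the special entry when that number is zero. The counts from $O(K\log N)$ random rows identify the other elements and their bits, since distinct affine functions differ on at least half of the cube. Binary search then finds the special element. A fixed row matches all the hidden bits with probability $2^{1-K}$, so nonadaptive schemes need $\Omega(2^K)$ samples. Related separations are known for learning Boolean functions with few relevant variables \cite{Damaschke}.

Three questions remain open. The first is to find the best powers of $\log K$ in Corollary \ref{cor:formula} and Theorem \ref{thm:cs}. The second concerns the range $q\ge4$, $M>K\log N$, where we know the largest gain but not the sample complexity of each model. The third is whether the same bounds can be attained with efficient decoding.

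\end{document}
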